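# Turnpikes in Dynamic Generalized Nash Equilibria – A Short Proof and the Limits of the Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Dörfler and Faulwasser showed that strict dissipativity with bounded storage yields the turnpike property in finite-horizon generalized Nash equilibrium problems. They assume cheap reachability and horizon-independent bounds on the price of anarchy and on the positive optimal social cost. We prove this theorem under the same assumptions with one sign observation and one chain of inequalities. Equilibria are never compared with a reachability trajectory, so the turnpike constant does not depend on the cost of reachability. We also show that their converse fails as stated, and that the hypotheses of their equivalence result are incompatible. Finally, we characterize strict dissipativity with bounded storage by a turnpike estimate along concatenations of equilibrium steps.

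**Keywords:** dynamic games, generalized Nash equilibria, dissipativity, turnpike property, price of anarchy

## 1 Introduction

When self-interested agents steer a common system under shared constraints, their joint behavior is often modeled as a generalized Nash equilibrium (GNE) [2]. Receding-horizon control recomputes such an equilibrium at every step. It is therefore important to know how equilibrium trajectories behave as the horizon grows.

In optimal control, long trajectories often spend all but a bounded amount of time near one steady state, the *turnpike* [3]. Grüne [4] derived this behavior from strict dissipativity, a notion rooted in the work of Willems [5]. Direct proofs, which sum the dissipation inequality and measure the time spent away from the turnpike, appear in [6, Thm. 2] and [7, Sec. 3.1]. Converse results are given in [6, 8].

Turnpikes in games have been studied for infinite-horizon open-loop play [9] and, recently, for differential games under displacement monotonicity [10]. The dissipativity approach was brought to GNE problems (GNEPs) by Hall, Dörfler and Faulwasser [1]. Their central theorem states that strict dissipativity implies the turnpike property, given cheap reachability and a bounded price of anarchy. We know of no proof of it other than theirs.

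That proof first uses an auxiliary lemma to turn the price-of-anarchy ratio into an additive bound. It then compares the equilibrium with a cheap trajectory, estimates a rotated cost from both sides, and reaches a contradiction. The comparison with a cheap trajectory is inherited from optimal control, and we observe that it is unnecessary here. The price-of-anarchy assumption already bounds the equilibrium cost by a constant, and reachability is needed only to fix the sign of the steady-state cost.

This note makes three contributions.

1. We prove the theorem of [1] in a few lines, under its original assumptions and with no auxiliary result (Theorem 1). The counting step is the standard one of [6]. What is new is the removal of the comparison argument.
2. We show that the converse in [1] is false as stated, and that the equivalence in [1] holds only vacuously (Propositions 1 and 2).
3. We prove a substitute equivalence, in which the turnpike estimate is required along all concatenations of equilibrium steps (Theorem 2).

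Section 2 sets up the game. Section 3 contains the main proof, followed by the results on the converse, and Section 4 concludes.

### Notation

We write $\mathbb Z_N=\{0,\dots,N-1\}$, and $\#$ denotes cardinality. Horizons are integers $N\ge1$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$.

## 2 Finite-Horizon Dynamic Games

Agents $v\in\mathcal V=\{1,\dots,M\}$ choose the components $u^v$ of an input $u$. The initial state $\mathbf x$ lies in a nonempty compact set $\mathbb X_0$. Given the inputs $u^{-v}$ of the others, agent $v$ solves

$$
\begin{aligned}
\min_{x,\,u^v}\quad & J_N^v(x,u):=\sum_{k=0}^{N-1}\ell^v(x_k,u_k)\\
\text{s.t.}\quad & x_0=\mathbf x,\qquad x_{k+1}=f(x_k,u_k),\\
& g(x_k,u_k)\le0,\qquad h^v(u_k^v)\le0,\qquad k\in\mathbb Z_N .
\end{aligned}
\tag{1}
$$

A pair $(x,u)$ is *feasible* if it satisfies the constraints of all agents. No regularity or convexity is imposed on the data.

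**Definition 1 (Game pairs and steady-state GNEs).** A *game pair* is a feasible pair that solves (1) for every $v$. A *steady-state GNE* is a point $z_s=(x_s,u_s)$ such that, for every $v$, the point $(x_s,u_s^v)$ minimizes $\ell^v(\bar x,\bar u)$ over $(\bar x,\bar u^v)$, with $\bar u^{-v}=u_s^{-v}$, subject to $f(\bar x,\bar u)=\bar x$, $g(\bar x,\bar u)\le0$ and $h^v(\bar u^v)\le0$.

As in [1], we assume that game pairs exist for all $N$ and all $\mathbf x\in\mathbb X_0$, and we fix a steady-state GNE $z_s$. Unless stated otherwise, game pairs start in $\mathbb X_0$. Let $\mathbb X$ be the set of all states they visit, over all horizons and including terminal states. With $z=(x,u)$, put

$$
\ell=\sum_{v\in\mathcal V}\ell^v,\qquad J_N=\sum_{v\in\mathcal V}J_N^v,\qquad \ell_s=\ell(z_s),\qquad s(z)=\ell(z)-\ell_s,\qquad d(z)=\|z-z_s\|.
$$

The optimal social cost $V_N^\diamond(\mathbf x)$ is the infimum of $J_N$ over feasible pairs starting at $\mathbf x$.

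## 3 Dissipativity and Turnpikes

The following definitions and assumptions are those of [1, Sec. 3].

**Definition 2 (Strict dissipativity).** The GNEP is *strictly dissipative* if there are $\alpha_\ell\in\mathcal K$ and a storage function $\Lambda:\mathbb X\to\mathbb R$, bounded from below, such that

$$
\alpha_\ell(d(z_k))\le s(z_k)+\Lambda(x_k)-\Lambda(x_{k+1})
\tag{sDI}
$$

at every step $k\in\mathbb Z_N$ of every game pair.

**Definition 3 (Measure turnpike).** The GNEP has the *turnpike property* at $z_s$ if there is $\alpha\in\mathcal K$ such that, for each $\varepsilon>0$ and some $C>0$, all game pairs of all horizons satisfy

$$
Q_\varepsilon:=\#\{k\in\mathbb Z_N: d(z_k)\le\varepsilon\}\ \ge\ N-\frac{C}{\alpha(\varepsilon)} .
$$

**Assumption 1 (Cheap reachability).** For each $\mathbf x\in\mathbb X_0$ there are a feasible infinite-horizon pair starting at $\mathbf x$ and a number $\delta$ such that $J_N\le N\ell_s+\delta$ along this pair for all $N$.

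**Assumption 2 (Bounded price of anarchy).** There are finite constants $\nu,V,P$ such that, for all $N$, all $\mathbf x\in\mathbb X_0$ and all game pairs $(x,u)$ of horizon $N$ starting at $\mathbf x$,

$$
0<\nu\le V_N^\diamond(\mathbf x)\le V,\qquad \frac{J_N(x,u)}{V_N^\diamond(\mathbf x)}\le P .
$$

We can now state and prove the main theorem.

**Theorem 1 (Strict dissipativity ⇒ turnpike).** *Let Assumptions 1 and 2 hold, and let the GNEP be strictly dissipative with bounded storage $\Lambda$. Then it has the turnpike property at $z_s$, with $\alpha=\alpha_\ell$ and, for every $\varepsilon>0$,*

$$
C=PV+\sup\Lambda-\inf\Lambda .
$$

**Proof.** Fix $\mathbf x\in\mathbb X_0$. The two assumptions give $0<V_n^\diamond(\mathbf x)\le n\ell_s+\delta$ for all $n$, so $\ell_s\ge0$.

By Assumption 2, every game pair has $J_N\le PV$. At $N-Q_\varepsilon$ of its steps we have $d(z_k)>\varepsilon$. Summing (sDI) therefore gives

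$$
(N-Q_\varepsilon)\,\alpha_\ell(\varepsilon)\ \le\ \sum_{k=0}^{N-1}\alpha_\ell(d(z_k))\ \le\ J_N-N\ell_s+\Lambda(x_0)-\Lambda(x_N)\ \le\ C. \tag{2}
$$

Divide by $\alpha_\ell(\varepsilon)$. ∎

The proof uses less than it is given. Assumption 1 is invoked at a single initial state, and it may be replaced by the condition $\ell_s\ge0$. The constant in [1] contains $\delta$, so that argument needs one $\delta$ for all of $\mathbb X_0$. Here $\delta$ may be an unbounded function of $\mathbf x$. The bound $\nu$ enters only through $V_n^\diamond>0$. If (sDI) is assumed with $\|x_k-x_s\|$ in place of $d(z_k)$, the same lines give the turnpike property for the state alone.

**Remark 1 (Uniformity in the horizon).** The proof in [1] uses the constants of Assumption 2 uniformly in $N$, and the theorem is false if they may depend on $N$. To see this, take inputs $u=(a,b)$, dynamics $x^+=a$, constraints $x,a,b\in[0,1]$, and

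$$
\mathbb X_0=\{1\},\qquad \ell^1=0,\qquad \ell^2=1+x^2+a^2+b^2 .
$$

The origin is a steady-state GNE, and (sDI) holds with $\Lambda=0$ and $\alpha_\ell(r)=r^2$. The input $a\equiv b\equiv0$ gives Assumption 1 and $V_N^\diamond=N+1$. Game pairs have $b\equiv0$, so the price of anarchy is at most $3$. Yet $a\equiv1$, $b\equiv0$ is a game pair that never approaches the origin.

**Remark 2 (Scope of Assumption 2).** Estimate (2) also gives $N\ell_s\le C$ for all $N$. The hypotheses of Theorem 1 thus force $\ell_s=0$. For other values of $\ell_s$, one can replace Assumption 2 by the additive bound $J_N\le V_N^\diamond+\tilde P$ and take $\delta$ uniform. The comparison made in [1] then gives $J_N-N\ell_s\le\delta+\tilde P$, and (2) holds with $\delta+\tilde P$ in place of $PV$.

### 3.1 The converse implication

The converse in [1] rests on one more assumption. A *$\rho$-GNE* is a feasible pair from which no agent can lower its cost by more than $\rho$ through a unilateral deviation.

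**Assumption 3 (Local cost bound).** There are $\rho>0$ and $\alpha_\rho\in\mathcal K$ such that $s(z_k)\ge\alpha_\rho(d(z_k))$ at every step of every $\rho$-GNE starting at $x_s$.

It is asserted in [1, Sec. 3.1] that continuity of $\ell$, Assumption 3 and the turnpike property imply strict dissipativity. This fails even if Assumptions 1 and 2 are added.

**Proposition 1 (Turnpike ⇏ strict dissipativity).** *There is a two-agent GNEP with scalar linear dynamics, polynomial costs and box constraints that satisfies Assumptions 1–3 and has the turnpike property at its unique steady-state GNE, but is not strictly dissipative.*

**Proof.** Agent 1 chooses $a\in[0,2]$ and agent 2 chooses $b\in[-1,1]$. Let $x^+=a$, $x\in[0,2]$, $\mathbb X_0=\{2\}$, and

$$
\ell^1=x^2+(a-x)^2,\qquad \ell^2=b^2+x^4-2x^3 .
$$

Then $\ell=x^2(1-x)^2+(a-x)^2+b^2$. On the constraint set,

$$
0\le\ell\le\ell^1+b^2,\qquad x^2+a^2\le3\ell^1, \tag{3}
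$$

where the last bound follows from $a^2\le2x^2+2(a-x)^2$.

At a steady state $x=a$, so agent 1 minimizes $x^2$. Hence $z_s=(0,0,0)$ is the only steady-state GNE, and $\ell_s=0$. In the dynamic game, agent 2 cannot influence the state and plays $b\equiv0$. Agent 1 minimizes a strictly convex quadratic over a box. Game pairs therefore exist and are unique.

*Turnpike.* From any $x_0\in[0,2]$, the input $a\equiv0$ costs agent 1 exactly $2x_0^2\le8$. By (3), the game pair from $x_0$ satisfies

$$
J_N\le J_N^1\le8,\qquad \sum_{k=0}^{N-1}d(z_k)^2\le24. \tag{4}
$$

Thus $Q_\varepsilon\ge N-24/\varepsilon^2$.

*Assumptions 1 and 2.* The input $a\equiv b\equiv0$ has $J_N\le8$, so we may take $\delta=V=8$. The first step from $x_0=2$ costs at least $4$ and all later costs are nonnegative, so we may take $\nu=4$. By (4), $P=2$ works.

*Assumption 3.* Take $\rho=1/4$. From $x_s=0$, agent 1 can achieve cost $0$. Every $\rho$-GNE from $x_s$ thus has $J_N^1\le1/4$, and so $x_k\le1/2$ for $k\in\mathbb Z_N$. Whenever $x\le1/2$, (3) gives

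$$
s=\ell\ \ge\ \tfrac14\ell^1+b^2\ \ge\ \tfrac1{12}\,d^2 .
$$

*Failure of (sDI).* For $N=2$, agent 1 minimizes

$$
4+(a_0-2)^2+a_0^2+(a_1-a_0)^2 ,
$$

which gives $a_0=a_1=1$. The second step of this game pair is $z_1=(1,1,0)$, with $x_2=x_1$ and $s(z_1)=0$. At this step (sDI) reads $\alpha_\ell(d(z_1))\le0$ for every $\Lambda$. This is impossible, since $z_1\ne z_s$. ∎

The example locates the gap. By (4), the sum $\sum_k\big(d(z_k)^2-s(z_k)\big)$ is at most $24$ along every game pair from $[0,2]$. The available storage, defined in [1] as a supremum over game pairs, is therefore finite for $\alpha_\ell(r)=r^2$, although no storage function exists. The argument in [1, App. A] treats a piece of one game pair followed by another as a single game pair. In the example, the step $(1,1,0)$ can be repeated forever by such joining, but no long game pair does so.

The equivalence between strict dissipativity and the turnpike property is stated in [1] under Assumptions 1–3, continuity of $\ell$, and the invariance condition $\mathbb X=\mathbb X_0$. It is true, but only because these hypotheses cannot hold together.

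**Proposition 2 (Incompatible hypotheses).** *Under Assumption 2, $\mathbb X\ne\mathbb X_0$.*

**Proof.** Suppose $\mathbb X=\mathbb X_0$. Each step of a game pair is then a feasible pair of horizon one starting in $\mathbb X_0$, so $\ell(z_k)\ge V_1^\diamond(x_k)\ge\nu$. Hence $N\nu\le J_N\le PV$ for all $N$, a contradiction. ∎

The additive bound of Remark 2 does not repair the equivalence. If the example is taken with $\mathbb X_0=[0,2]$, then $\mathbb X=\mathbb X_0$, and (4) gives $J_N\le V_N^\diamond+8$. Assumptions 1 and 3 and the turnpike property still hold, and (sDI) still fails.

### 3.2 An equivalence along concatenated steps

Inequality (sDI) constrains single steps, whichever game pairs they come from. A converse must therefore account for all ways of joining steps.

**Definition 4 (Chains).** A *chain* is a sequence $z_0,\dots,z_{m-1}$, with $m\ge0$, in which each $z_k=(x_k,u_k)$ is a step of some game pair and $x_{k+1}=f(z_k)$. The empty chain may start at any point of $\mathbb X$.

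The next result is a game counterpart of the equivalence of Grüne and Müller [8], in which the turnpike estimate is also required beyond optimal trajectories. Its proof combines the layer-cake formula with the available storage of Willems [5]. Assumptions 1–3 are not needed.

**Theorem 2 (Chain turnpike ⇔ strict dissipativity).** *The following statements are equivalent.*

*(i) The GNEP is strictly dissipative with bounded storage.*

*(ii) There are $\alpha\in\mathcal K$ and $C\ge0$ such that, for every chain and every $\varepsilon>0$,*

$$
\alpha(\varepsilon)\,\#\{k\in\mathbb Z_m:d(z_k)>\varepsilon\}\ \le\ C+\sum_{k=0}^{m-1}s(z_k). \tag{5}
$$

**Proof.** (i) ⇒ (ii): Sum (sDI) along the chain as in (2). This gives (5) with $\alpha=\alpha_\ell$ and $C=\sup\Lambda-\inf\Lambda$.

(ii) ⇒ (i): Define $\alpha_\ell\in\mathcal K$ by $\alpha_\ell(r)=\int_0^r\alpha(\varepsilon)e^{-\varepsilon}\,d\varepsilon$. Multiplying (5) by $e^{-\varepsilon}$ and integrating over $\varepsilon>0$ yields

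$$
\sum_{k=0}^{m-1}\big[\alpha_\ell(d(z_k))-s(z_k)\big]\le C .
$$

For $x\in\mathbb X$, let $\Lambda(x)$ be the supremum of the left-hand side over chains starting at $x$. Since the empty chain is allowed, $0\le\Lambda\le C$.

Let $z=(x,u)$ be a step of a game pair. Placing $z$ in front of any chain starting at $f(z)$ produces a chain starting at $x$. Hence

$$
\Lambda(x)\ge\alpha_\ell(d(z))-s(z)+\Lambda(f(z)),
$$

which is (sDI). ∎

## 4 Conclusion

Under the assumptions of [1], the equilibrium cost is bounded by a constant and the steady-state cost is nonnegative. With bounded storage, one summation of the strict dissipation inequality then gives the turnpike property. The reverse implication fails under the same assumptions, even with the local cost bound, because game pairs are not closed under concatenation. It is restored by asking for estimate (5) along all chains. A natural next question is which structural properties of a game allow (5) to be checked on game pairs alone.
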